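# Sharp worst-case convergence speeds for a two-layer neural model with degenerate spike rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erny proved that the semigroup of a two-layer neural model with $N$ first-layer neurons converges at speed $N^{-1/2}$, provided the first-layer spike rate $f_1$ is positive and $\sqrt{f_1}$ has four bounded derivatives. We determine how far these conditions can be relaxed. We consider bounded rates $f_1$, possibly vanishing, with $f_1'(x)=O(1/|x|)$. The synaptic weights are centered and non-degenerate with three moments, the second-layer rate is $C^2_b$, and the test functions are $C^3_b$. The speed $N^{-1/2}$ holds, locally uniformly in the initial state, as soon as $\sqrt{f_1}$ is Lipschitz. If only $f_1^{1/\gamma}$ is Lipschitz, with $1<\gamma<2$, the worst error over a large enough ball of such rates has exact order $N^{-(\gamma-1)/2}$, and $1/\log N$ when $\gamma=1$. This error is already visible in the second layer alone. The extremal rates depend on $N$. For the fixed rate $\min(|x|^\gamma,1)$, $1<\gamma<2$, and a class of weight densities containing the Gaussian ones, the exact order is $N^{-(\gamma-1)/\gamma}$.

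## 1 Introduction

### 1.1 Model

We work with the model of Erny [1]. The process $X^N$ is the averaged potential of a first layer of $N$ neurons, and $Y^N$ is the potential of one neuron of a second layer:

$$
\begin{aligned}
dX^N_t&=-\alpha_1X^N_t\,dt+dS^N_t-N^{-1}X^N_{t-}\,d\Pi^N_t,\\
dY^N_t&=-\alpha_2Y^N_t\,dt+dS^N_t-Y^N_{t-}\int_{\mathbb R_+}\mathbf 1_{\{z\le f_2(Y^N_{t-})\}}\,\pi(dt,dz).
\end{aligned}\tag{1}
$$

Here $\alpha_1,\alpha_2>0$. The process $\Pi^N$ counts the spikes of the first layer and has intensity $Nf_1(X^N_{t-})$. At each of these spikes the input $S^N$ jumps by $U/\sqrt N$, where $U$ is a fresh variable with centered law $\nu$ and variance $\sigma^2$. Finally, $\pi$ is an independent Poisson measure with Lebesgue intensity.

The limit system is driven by one Brownian motion $W$:

$$
\begin{aligned}
d\bar X_t&=-\bar X_t\big(\alpha_1+f_1(\bar X_t)\big)dt+\sigma\sqrt{f_1(\bar X_t)}\,dW_t,\\
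d\bar Y_t&=-\alpha_2\bar Y_t\,dt+\sigma\sqrt{f_1(\bar X_t)}\,dW_t-\bar Y_{t-}\int_{\mathbb R_+}\mathbf 1_{\{z\le f_2(\bar Y_{t-})\}}\,\pi(dt,dz).
\end{aligned}\tag{2}
$$

Let $P^N$ and $\bar P$ be the semigroups of (1) and (2). The main theorem of [1] is the bound

$$|P^N_tg-\bar P_tg|(x,y)\le C_tN^{-1/2}\|g\|_{3,\infty}+C_tN^{-1}(1+x^2)\|g\|_{2,\infty}.$$

It assumes, among other things, that $f_1>0$, $\sqrt{f_1}\in C^4_b$ and $f_2\in C^3_b$. Both systems make sense for much rougher rates. We ask how much regularity of $f_1$ the speed $N^{-1/2}$ needs, and what replaces it below that threshold.

### 1.2 Biological motivation

The two layers in [1] stand for the visual areas V1 and V2, and the error bound serves to justify simulating (2) in place of (1). A spike rate is only known approximately, so a constant that involves four derivatives of its square root is hard to use. Moreover, the rectified power laws used for V1 neurons [10] vanish on a half-line and fall outside [1]. Once capped at a maximal rate, they are covered by Theorem 1.2 below, with speed $N^{-1/2}$ when the exponent is at least two.

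Our lower bounds use V-shaped rates. They show the limits of the theorem and are not proposed as models of cortex. We do not determine the worst case among monotone rates.

### 1.3 Mathematical techniques

The approach of [1] comes from Erny, Löcherbach and Loukianova [2], who also bound four derivatives of the square root of the rate. It was extended to measure-valued processes in [5]. For related particle systems, couplings give a speed of about $N^{-1/10}$ in [3], and $N^{-1/4}$ under Lipschitz conditions in the work of Bally and Löcherbach [4]. These two results concern stronger distances than ours.

Our worst-case exponents coincide with the strong upper bounds of Gyöngy and Rásonyi [6] for the Euler scheme with a Hölder diffusion coefficient. Their Yamada–Watanabe argument compares two processes driven by the same Brownian motion, and no such common driver is given here.

For the upper bound we keep the Trotter–Kato formula of [1, 2], but we do not use higher derivatives of the stochastic flow. We show that a solution $u$ of the Kolmogorov equation, together with $\partial_tu$ and $\partial_yu$, is locally Lipschitz. Since both layers receive the same noise, the equation is then an ordinary differential equation along each diagonal line. The leak gives its first-order coefficient a sign, and this controls the second and third derivatives. For one-dimensional diffusions, regularity estimates that avoid the flow go back at least to Ethier [7]. Reading derivative bounds off an ordinary differential equation is familiar from Stein's method [8].

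For the lower bounds, observe that the limit process cannot cross a zero of $f_1$ against the leak, whereas the network can jump over it. We measure the crossing mass by a discrete version of Tanaka's formula.

If the zero is at the resting potential, the network may land so close to it that it never fires again. Such extinction by leakage is known from Duarte and Ost [9]. Here it limits the crossing and produces the exponent $(\gamma-1)/\gamma$.

The worst case is obtained by moving the zero slightly away from rest. The leak is then strong enough to pull the network out of the trap, but too weak to undo the crossing.

### 1.4 Notation

- We write $\varepsilon=N^{-1/2}$, and $U$ is a random variable with law $\nu$.
- The norm $\|g\|_{k,\infty}$ is the sum of the sup norms of the derivatives of $g$ of order at most $k$.
- We set $D=\partial_x+\partial_y$, $\ R\phi(x,y)=\phi(x,0)$ and $\Lambda(x,y)=1+|x|+|y|$.
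- We set $r_N=N^{-(\gamma-1)/2}$ if $1<\gamma\le2$, and $r_N=1/\log N$ if $\gamma=1$.
- The positive constants $c,C$ may depend on $\alpha_1,\alpha_2,\nu,f_2$, on the parameters $\gamma,K$ below, and on the time horizon. They never depend on $N$, on the choice of $f_1$ in its class, or on the auxiliary parameters $\eta,\kappa,x_0$.

### 1.5 Assumptions and main results

For $1\le\gamma\le2$ and $K\ge1$, let $\mathcal F_\gamma(K)$ be the set of Lipschitz functions $f:\mathbb R\to[0,K]$ such that, almost everywhere,

$$|f'(x)|\le Kf(x)^{1-1/\gamma}\qquad\text{and}\qquad |f'(x)|\le K/(1+|x|).$$

The first inequality says that $f^{1/\gamma}$ is Lipschitz with constant $K/\gamma$. The second is the decay condition of [1], imposed here on both half-lines so that $xf(x)$ is Lipschitz.

**Assumptions 1.1.**

1. The rate $f_1$ belongs to $\mathcal F_\gamma(K)$.
2. The rate $f_2$ is non-negative and belongs to $C^2_b(\mathbb R)$.
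3. The law $\nu$ is centered, $\sigma>0$, and $\mathbb E|U|^3<\infty$.

Under these assumptions $\sqrt{f_1}$ is $1/2$-Hölder, so (2) is well posed by the Yamada–Watanabe theorem [11, Chapter IX].

**Theorem 1.2.** *Under Assumptions 1.1, for all $T>0$, $t\le T$, $N\ge2$, $g\in C^3_b(\mathbb R^2)$ and $x,y\in\mathbb R$,*

$$|P^N_tg(x,y)-\bar P_tg(x,y)|\le C\,r_N\,\Lambda(x,y)^3\,\|g\|_{3,\infty}.$$

For $\gamma=2$ this is the speed of [1], with $\sqrt{f_1}$ merely Lipschitz and possibly vanishing. The price is a polynomial factor in the initial state. For $\gamma<2$, the bound cannot be improved for any admissible $\nu$.

**Theorem 1.3.** *Let $f_2$ and $\nu$ satisfy Assumptions 1.1, and let $1\le\gamma<2$ and $t>0$. There exist $\kappa,\theta,c>0$ and a function $g\in C_b^\infty$ of the variable $y$ alone with the following property. For all large $N$, take*

$$f_1(x)=\min\big(|x-\kappa r_N|^\gamma,1\big),$$

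*which belongs to $\mathcal F_\gamma(6)$, and start both systems from $(0,0)$. Then $\bar X_t\le\kappa r_N$ almost surely, whereas*

$$\mathbb P(X^N_t>\theta)\ge c\,r_N\qquad\text{and}\qquad P^N_tg(0,0)-\bar P_tg(0,0)\ge c\,r_N .$$

**Corollary 1.4.** *In the setting of Theorem 1.3, for $K\ge12$ and large $N$,*

$$c\,r_N\le\sup_{f_1\in\mathcal F_\gamma(K)}\ \sup_{\|g\|_{3,\infty}\le1}|P^N_tg(0,0)-\bar P_tg(0,0)|\le C\,r_N .$$

*This remains true if the first supremum is restricted to positive rates with $\sqrt{f_1}\in C^\infty_b$.*

The next result shows that $N^{-1/2}$ also fails for a single fixed rate, whose square root is Hölder of order $\gamma/2$, as close to one as we like.

**Theorem 1.5.** *Let $f_2$ and $\nu$ satisfy Assumptions 1.1. Suppose that $\nu$ has a positive continuous density which is $O(|w|^{-3})$ as $|w|\to\infty$. Let $1<\gamma<2$, $f_1(x)=\min(|x|^\gamma,1)$ and $\tilde r_N=N^{-(\gamma-1)/\gamma}$.*

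1. *The bound of Theorem 1.2 holds with $\tilde r_N$ in place of $r_N$.*
2. *For each $t>0$ there exist $\delta_0,\theta,c>0$ such that, from any initial state with $-\delta_0\le x<0$, we have $\bar X_t\le0$ almost surely and $\mathbb P(X^N_t>\theta)\ge c\,\tilde r_N$ for all $N\ge N_0(x)$.*

## 2 Proof of Theorem 1.2

We compare both semigroups with the solution of a regularized Kolmogorov equation. Section 2.1 estimates the generators on functions whose derivatives may be large where the rate is small. Section 2.2 shows that the solution is such a function, and Section 2.3 concludes.

Let $0<\eta\le1$, and let $\omega_\eta$ be a smooth probability density supported in $[-\eta,\eta]$. Put

$$f_1^\eta=f_1*\omega_\eta+\eta^\gamma,\qquad f_2^\eta=f_2*\omega_\eta,\qquad \ell=(f_1^\eta)^{1/\gamma}.$$

Jensen's inequality for the concave function $s\mapsto s^{1-1/\gamma}$ gives $f_1^\eta\in\mathcal F_\gamma(2K)$. Since $f_1^{1/\gamma}$ is Lipschitz, we also have $|\ell-f_1^{1/\gamma}|\le C\eta$. Hence

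$$\eta\le\ell\le C,\qquad|\ell'|\le C,\qquad f_1\le C\ell^\gamma,\qquad|f_1-f_1^\eta|\le C\eta\,\ell^{\gamma-1}.\tag{3}$$

### 2.1 Convergence of the infinitesimal generators

Let $\zeta=\varepsilon U-\varepsilon^2x$ be the jump of the first coordinate, and define

$$\mathcal D^N\phi=N\,\mathbb E\big[\phi(x+\zeta,y+\varepsilon U)-\phi(x,y)\big],\qquad \mathcal D\phi=\tfrac{\sigma^2}2D^2\phi-x\partial_x\phi .$$

The generator of (1) is

$$A^N=f_1(x)\mathcal D^N-\alpha_1x\partial_x-\alpha_2y\partial_y+f_2(y)(R-1).$$

The generator $\bar A$ of (2) is the same with $\mathcal D$ in place of $\mathcal D^N$. We write $A^\eta$ for $\bar A$ with the rates $f_1^\eta,f_2^\eta$.

**Lemma 2.1.** *Let $\phi\in C^3(\mathbb R^2)$ satisfy*

$$|\phi|+|\nabla\phi|+|\nabla\partial_y\phi|\le C,\qquad|D^2\phi|\le C\Lambda/\ell,\qquad|D^3\phi|\le C\Lambda/\ell^2.\tag{4}$$

*Then*

$$|(A^N-\bar A)\phi|\le C\varepsilon\Lambda(1+x^2)f_1\ell^{-2},\tag{5}$$

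$$|(\bar A-A^\eta)\phi|\le C\eta\big(\Lambda+\ell^{\gamma-1}|D^2\phi|\big).\tag{6}$$

*Proof.* Inequality (6) follows from (3) and $|f_2-f_2^\eta|\le C\eta$.

For (5), write $\varepsilon U=\zeta+\varepsilon^2x$. As $\partial_y\phi$ is Lipschitz,

$$\phi(x+\zeta,y+\varepsilon U)=\phi+\zeta D\phi+\tfrac12\zeta^2D^2\phi+\varepsilon^2x\,\partial_y\phi+\mathcal E+O\big(\varepsilon^2|x|(|\zeta|+\varepsilon^2|x|)\big).$$

Here the functions on the right are evaluated at $(x,y)$, and $\mathcal E$ is the second-order Taylor remainder of $\phi(x+\zeta,y+\zeta)$. We claim that

$$|\mathcal E|\le C\Lambda\min\big(\zeta^2/\ell,\ |\zeta|^3/\ell^2\big).$$

If $|\zeta|\le c\,\ell(x)$ with $c$ small, then $\ell$ and $\Lambda$ change by bounded factors along the segment, and Taylor's inequality gives the claim. Otherwise $|\mathcal E|\le C|\zeta|+C\Lambda\zeta^2/\ell$, which also gives it.

Since $|\zeta|\le2\max(\varepsilon|U|,\varepsilon^2|x|)$, we obtain

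$$N\,\mathbb E|\mathcal E|\le C\Lambda\big(\varepsilon\ell^{-2}+\varepsilon^2x^2\ell^{-1}\big).$$

Finally, $N\mathbb E\zeta=-x$ and $N\mathbb E\zeta^2=\sigma^2+\varepsilon^2x^2$. The explicit terms therefore contribute $\mathcal D\phi+\frac12\varepsilon^2x^2D^2\phi$ to $\mathcal D^N\phi$, and (5) follows. ∎

### 2.2 Regularity of the regularized semigroup

By mollification and homogeneity we may assume that $g\in C^\infty_b$ and $\|g\|_{3,\infty}\le1$. Set

$$a=\tfrac{\sigma^2}2\ell^\gamma,\qquad b=-x(\alpha_1+f_1^\eta),\qquad A_0=aD^2+b\,\partial_x-\alpha_2y\,\partial_y,$$

so that $A^\eta=A_0+f_2^\eta(R-1)$.

For fixed $\eta$, all derivatives of positive order of $\sqrt a$ and $b$ are bounded, because those of $f_1^\eta$ are $O(1/(1+|x|))$. The diffusion semigroup $Q_t$ generated by $A_0$ is therefore bounded on each $C^k_b$, locally uniformly in time [12, Chapter 4]. The operator $f_2^\eta(R-1)$ is bounded on $C^k_b$ too. Picard iteration in

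$$u_t=Q_tg+\int_0^tQ_{t-s}\big[f_2^\eta(R-1)u_s\big]ds$$

thus gives a smooth solution of $\partial_tu=A^\eta u$, $u_0=g$, which is bounded in each $C_b^k$ for $t\le T$. These bounds depend on $\eta$ and serve only to justify the computations.

**Proposition 2.2.** *For $t\le T$, the function $u_t$ satisfies (4) with constants independent of $\eta$. The function $m=aD^2u_t$ satisfies*

$$|Dm+(b/a)\,m|\le C\Lambda.\tag{7}$$

*If $\gamma=1$, then moreover*

$$|D^2u_t|\le\frac{C\Lambda}{\ell\log(1+\ell^{-1/2})}.\tag{8}$$

*Proof. Step 1: Lipschitz bounds.* We use Lemma 4.1 three times. Applied to $u$, it gives $|u|+|\nabla u|\le C$. Next, $p=\partial_yu$ solves

$$\partial_tp=A_0p-(\alpha_2+f_2^\eta)p+(f_2^\eta)'(Ru-u),$$

so $|\nabla p|\le C$. Finally, $\partial_tu$ solves the same equation as $u$, with initial value $A^\eta g$. Since $a'$ and $b'$ are bounded, $|A^\eta g|+|\nabla A^\eta g|\le C\Lambda$. Hence $|\nabla\partial_tu|\le C\Lambda$.

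Now rewrite the equation for $u$ as

$$m+b\,Du=\partial_tu+(b+\alpha_2y)p-f_2^\eta(Ru-u).$$

Applying $D$ to both sides proves (7).

*Step 2: a differential inequality.* Fix $(t,x,y)$. In the rest of the proof, $\ell,a,b,\Lambda$ without an argument denote the values at this point. Let $e=1$ if $x\ge0$ and $e=-1$ otherwise. We move away from rest along the diagonal, and set

$$\mu(s)=\pm\,m(x+es,\,y+es),\qquad0\le s\le\ell+\sqrt\ell,$$

with the sign chosen so that $\mu(0)\ge0$. The drift points towards zero, so (7) gives

$$\mu'(s)\ge k(s)\mu(s)-M,\qquad k(s)=\frac{|b(x+es)|}{a(x+es)},\qquad M=C\Lambda.\tag{9}$$

Because $Du$ is bounded, we also have

$$\int_0^s\frac{\mu(r)}{a(x+er)}\,dr\le C.\tag{10}$$

By (3), $a(x+es)\le C(\ell+s)^\gamma$. Also $|b(x+es)|\ge\alpha_1|x|\ge c|b|$. Thus $k(s)\ge c_1k(0)$ for $s\le\ell$, with some constant $c_1>0$.

*Step 3: the second derivative.* By (9), $\mu(s)\ge\mu(0)-Ms$ as long as the right side is positive.

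If $\mu(0)\ge2M\ell$, then $\mu\ge\mu(0)/2$ on $[0,\ell]$, and (10) gives $\mu(0)\le Ca/\ell$. Otherwise $\mu(0)\le C\Lambda\ell\le C\Lambda a/\ell$, because $\gamma\le2$. In both cases $|D^2u|=\mu(0)/a\le C\Lambda/\ell$.

When $\gamma=1$, apply the same argument on $[0,\sqrt\ell]$. Either $\mu(0)\le2M\sqrt\ell$, or (10) gives $\mu(0)\log(1+\ell^{-1/2})\le C$. Both alternatives imply (8).

*Step 4: the third derivative.* Let $B=k(0)\mu(0)=|bD^2u|$.

Suppose that $c_1B\ge2M$. Whenever $\mu(s)\ge\mu(0)$ and $s\le\ell$, inequality (9) gives $\mu'(s)\ge c_1B/2$. Hence $\mu(s)\ge c_1Bs/2$ on $[0,\ell]$, and (10) yields $B\le Ca/\ell^2$. If instead $c_1B<2M$, then $B\le C\Lambda\le C\Lambda a/\ell^2$.

By (7), it follows that $|Dm|\le C\Lambda a/\ell^2$. Since $aD^3u=Dm-a'D^2u$ and $|a'|\le Ca/\ell$, the last bound in (4) holds. ∎

### 2.3 End of the proof of Theorem 1.2

Itô's formula gives

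$$P^N_tg-u_t=\int_0^tP^N_{t-s}(A^N-A^\eta)u_s\,ds,\qquad \bar P_tg-u_t=\int_0^t\bar P_{t-s}(\bar A-A^\eta)u_s\,ds.\tag{11}$$

By (3), (5) and Proposition 2.2, we have $|(A^N-\bar A)u_s|\le C\Lambda^3\varepsilon\eta^{\gamma-2}$. By (6),

$$|(\bar A-A^\eta)u_s|\le C\Lambda\times\begin{cases}\eta^{\gamma-1}&\text{if }\gamma>1,\\ 1/\log(1+\eta^{-1/2})&\text{if }\gamma=1.\end{cases}\tag{12}$$

In the second case we used (8) and the fact that $\ell\mapsto\ell\log(1+\ell^{-1/2})$ is increasing.

Choose $\eta=\varepsilon$ if $\gamma>1$, and $\eta=\sqrt\varepsilon$ if $\gamma=1$. Both generator errors are then at most $C\Lambda^3r_N$. Insert this into (11) and use Lemma 4.2. ∎

## 3 Proofs of Theorems 1.3 and 1.5

Throughout this section, $1\le\gamma<2$, $N$ is large, and

$$f_1(x)=\min(|x-x_0|^\gamma,1),\qquad0\le x_0\le1/4.$$

We write $X=X^N$ and $\xi=X-x_0$, and now $b(x)=-x(\alpha_1+f_1(x))$. A jump sends $\xi$ to

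$$(1-\varepsilon^2)\xi-\varepsilon^2x_0+\varepsilon U.\tag{13}$$

Section 3.1 relates the time spent near $x_0$ to a local time. Section 3.2 converts this local time into mass at a fixed distance from $x_0$. The last two subsections treat the two positions of $x_0$.

### 3.1 Local times of the network

For a convex function $\phi$ of $x$, with left derivative $\phi'$, we have $A^N\phi=J\phi+b\phi'$, where

$$J\phi(x)=Nf_1(x)\,\mathbb E\big[\phi(x+\zeta)-\phi(x)-\zeta\phi'(x)\big]\ge0.$$

Let $\phi_v(x)=(x-x_0-v)_+$, and define the mean local time $L_T(v)=\mathbb E\int_0^TJ\phi_v(X_s)\,ds$. The paths of $X$ have finite variation, so the chain rule gives the Tanaka formula

$$\mathbb E(\xi_T-v)_+=(\xi_0-v)_++L_T(v)+\mathbb E\int_0^Tb(X_s)\mathbf 1_{\{\xi_s>v\}}\,ds.\tag{14}$$

The bracket in $J\phi_v$ is the overshoot of the jump across the level $x_0+v$. Since $\nu$ charges both open half-lines, there is $c_0\in(0,1)$ such that

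$$J\phi_v(x)\ge c_0f_1(x)/\varepsilon\qquad\text{if }|x-x_0|\le1\text{ and }|x-x_0-v|\le c_0\varepsilon.\tag{15}$$

For a horizon $T$ and $k=2,3$, put

$$\mathcal L=L_T(0)+x_0+\varepsilon,\qquad \mathcal N_k=\mathbb E\int_0^T\frac{Nf_1(X_s)}{(1+|\xi_s|/\varepsilon)^{k}}\,ds,\qquad\tau=\mathbb E\int_0^T\mathbf 1_{\{|\xi_s|\le\varepsilon\}}\,ds.$$

**Lemma 3.1.**

1. *For every initial state, $\mathcal N_3\le C\mathcal L/\varepsilon$. For $M\ge1$, the set $\{|\xi_s|>M\varepsilon\}$ contributes at most $C\mathcal L/(M\varepsilon)+C\log N$ to $\mathcal N_2$.*
2. *There is $\delta_0\in(0,1/2]$ such that $T/2\le\tau+C\mathcal L/r_N$ whenever $|\xi_0|\le\delta_0$.*

*Proof.* Subtracting the identities (14) at the levels $v$ and $0$ gives

$$L_T(v)\le L_T(0)+C(|v|+x_0),\qquad|v|\le1.$$

Let $n_j$ be the mean number of jumps before time $T$ that start from $\xi\in[j\varepsilon,(j+1)\varepsilon)\cap[-1,1]$. Cover this cell by a bounded number of intervals of length $c_0\varepsilon$ and use (15). This yields

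$$n_j\le C\big(\mathcal L/\varepsilon+|j|\big).\tag{16}$$

Sum (16) against $(1+|j|)^{-k}$ over the relevant $|j|\le1+1/\varepsilon$. The region $|\xi|>1$ contributes at most $T$ to $\mathcal N_k$, and $\mathcal L\ge\varepsilon$. The first assertion follows.

For the second, fix $\delta\in(0,1)$. By (16), the mean time spent in $\{\varepsilon<|\xi|\le\delta\}$ is at most

$$C\sum_{|j|\le1+\delta/\varepsilon}\frac{\varepsilon^2n_j}{((1+|j|)\varepsilon)^\gamma}\le C\frac{\mathcal L}{r_N}+C(\delta+\varepsilon)^{2-\gamma}.$$

We have $b(X)\le0$ when $\xi>0$, and $-b(X)\le Cx_0$ when $\xi\le0$. Writing $|\xi|=2\xi_+-\xi$ and using (14), we get $\mathbb E|\xi_s|\le|\xi_0|+C\mathcal L$ for $s\le T$. The mean time spent in $\{|\xi|>\delta\}$ is thus at most $T(|\xi_0|+C\mathcal L)/\delta$.

These two mean times and $\tau$ add up to $T$. Choose $\delta$ so that $C(2\delta)^{2-\gamma}\le T/4$, and take $\delta_0=\delta/4$. ∎

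### 3.2 From local time to a macroscopic excursion

**Proposition 3.2.** *For each $t>0$ there exist $\theta,c,C>0$ such that, if $x_0\le c$, $|X_0|\le1$ and $N$ is large,*

$$\mathbb P(X_s>\theta)\ge c\,L_{t/8}(0)-C(x_0+\varepsilon)\qquad\text{for all }s\in[t/2,t].$$

*Proof. Step 1: a convex subsolution.* Let $\lambda=\alpha_1+2$ and $Z_s=e^{\lambda s}\xi_s$. On $\{Z_s>0\}$, the drift of $Z$ after compensation of the jumps satisfies

$$\lambda Z_s+e^{\lambda s}b(X_s)\ge Z_s-Cx_0.\tag{17}$$

For a small $\beta\in(0,1/4]$ and $s\le t/2$, define

$$v(s)=\big(\beta(2-\gamma)(s-t/4)_+\big)^{1/(2-\gamma)},$$

$$\Psi(s,z)=\beta\,(t/4-s)_+\,z_++\int_{v(s)}^1(z-v)_+\,v^{1-\gamma}\,dv.$$

We require $v_*:=v(t/2)\le1/4$. The function $\Psi$ is convex in $z$, vanishes for $z\le0$, and satisfies $0\le\partial_z\Psi\le C$. The definition of $v(s)$ gives

$$\partial_s\Psi=-\beta\,(z-v(s))_+.$$

Consider the drift of $\Psi(s,Z_s)$. By (17), it is at least the sum of $\partial_s\Psi+Z_s\partial_z\Psi-Cx_0$ and the two non-negative jump terms

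$$\beta(t/4-s)_+e^{\lambda s}J\phi_0(X_s)\qquad\text{and}\qquad e^{\lambda s}\int_{v(s)}^1J\phi_{ve^{-\lambda s}}(X_s)\,v^{1-\gamma}\,dv.$$

We compensate the negative term $\partial_s\Psi$ in three regions.

- If $Z_s\le\max(v(s),\varepsilon)$, then $\partial_s\Psi\ge-\varepsilon$.
- If $\max(v(s),\varepsilon)<Z_s\le1/2$, keep only $v\in[Z_s,Z_s+c_0\varepsilon]$ in the second jump term. By (15), this term is at least $c_0^2f_1(X_s)(2Z_s)^{1-\gamma}\ge c_2Z_s$, where $c_2$ does not depend on $\beta$. We take $\beta\le c_2$.
- If $Z_s>1/2$, then $\partial_z\Psi\ge1/4$, so $Z_s\partial_z\Psi\ge\beta Z_s$.

The first jump term has not been used. Integrating it over $[0,t/8]$ gives

$$\mathbb E\,\Psi(t/2,Z_{t/2})\ge\frac{\beta t}8L_{t/8}(0)-C(x_0+\varepsilon).$$

Now $\Psi(t/2,z)\le C(z-v_*)_+$. By (17), $(Z_s-v_*)_+$ is a submartingale on $[0,t]$ when $x_0$ is small. So $G_s=\mathbb E(Z_s-v_*)_+$ is non-decreasing, and

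$$G_s\ge c\,L_{t/8}(0)-C(x_0+\varepsilon),\qquad t/2\le s\le t.\tag{18}$$

*Step 2: truncation.* Let $\phi(x)=(x-1)_+^2$. Then $b\phi'\le0$, and $J\phi(x)\le\sigma^2+\varepsilon^2x^2$ for all $x$. For $x\le3/4$ we have the better bound

$$J\phi(x)\le N\,\mathbb E(\varepsilon U-1/4)_+^2\le C\varepsilon.$$

Moreover, $\mathbb P(X_r>3/4)\le4G_r\le4G_s$ for $r\le s$. With Lemma 4.2, this gives $\mathbb E(X_s-1)_+^2\le C(G_s+\varepsilon)$. Hence, for $M\ge2$,

$$G_s\le e^{\lambda t}\,\mathbb E\big[X_s\mathbf 1_{\{Z_s>v_*\}}\big]\le e^{\lambda t}M\,\mathbb P(Z_s>v_*)+\frac CM(G_s+\varepsilon).$$

Take $M$ large and use (18). The result follows with $\theta=e^{-\lambda t}v_*$. ∎

### 3.3 End of the proof of Theorem 1.3

Let $x_0=\kappa r_N$, with $\kappa\in(0,1)$ to be chosen, and start from $(0,0)$. Since $\gamma<2$, we have $\varepsilon\le x_0/2$ for large $N$. We use Section 3.1 with $T=t/8$.

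*Step 1: the network is not trapped.* Put $\rho=\kappa^{1/3}\varepsilon$. On $\{\rho\le|\xi|\le\varepsilon\}$, the jump rate is at least $N\rho^\gamma$. By Lemma 3.1, the mean time spent there is at most

$$\frac{8\,\mathcal N_3}{N\rho^\gamma}\le C\kappa^{-2/3}\frac{\mathcal L}{r_N}.$$

For the set $\{|\xi|<\rho\}$, consider $\chi_s=\max(-\rho,\min(\xi_s,\rho))$. Between jumps, $\chi$ decreases at speed at least $\alpha_1x_0/2$ while $|\xi|<\rho$, and it is constant otherwise.

A jump increases $\chi$ by at most $2\rho$, and only if it starts below $\rho$ and ends above $-\rho$. By (13) and Markov's inequality, a jump from $\xi$ does this with probability at most $C(1+|\xi|/\varepsilon)^{-3}$. The mean time spent in $\{|\xi|<\rho\}$ is therefore at most

$$\frac{4\rho\,(1+C\mathcal N_3)}{\alpha_1x_0}\le C\kappa^{-2/3}\frac{\mathcal L}{r_N}.$$

Thus $\tau\le C\kappa^{-2/3}\mathcal L/r_N$, and Lemma 3.1 gives $\mathcal L\ge c\kappa^{2/3}r_N$. By Proposition 3.2,

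$$\mathbb P(X_s>\theta)\ge(c\kappa^{2/3}-C\kappa)\,r_N\ge\tfrac c2\kappa^{2/3}r_N,\qquad t/2\le s\le t,\tag{19}$$

provided $\kappa$ is small.

*Step 2: the limit does not cross.* Since $f_1(x)\le|x-x_0|$,

$$\int_0^t\mathbf 1_{\{\bar X_s>x_0\}}(\bar X_s-x_0)^{-1}\,d\langle\bar X\rangle_s\le\sigma^2t.$$

By the occupation formula and the right-continuity of local times, the local time of $\bar X$ at $x_0$ vanishes [11, Lemma IX.3.3]. As $b\le0$ above $x_0$, Tanaka's formula gives $\mathbb E(\bar X_s-x_0)_+=0$. This argument applies whenever $\bar X_0\le x_0$ and $x_0\ge0$.

It follows that $b(\bar X_s)\ge-Cx_0$. Therefore

$$\mathbb Ef_1(\bar X_s)\le x_0-\mathbb E\bar X_s\le C\kappa r_N,\qquad s\le t.\tag{20}$$

*Step 3: the second layer.* Let $I^N=\mathbb E\int_0^tf_1(X^N_s)\,ds$, and define $\bar I$ in the same way. By (19) and (20),

$$I^N\ge c\kappa^{2/3}r_N,\qquad\bar I\le C\kappa r_N.$$

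In either system, Itô's formula gives

$$\frac d{ds}\mathbb EY_s^2=\sigma^2\,\mathbb Ef_1(X_s)-\mathbb E\big[(2\alpha_2+f_2(Y_s))Y_s^2\big].$$

Since $Y_0=0$, we get $\mathbb EY_t^2\ge cI$ and $\sup_{s\le t}\mathbb EY_s^2\le\sigma^2I$, where $I$ is $I^N$ or $\bar I$ respectively. Moreover,

$$A^N|y|^3\le Cf_1(x)(|y|+\varepsilon)\le C\big(f_1(x)+y^2\big),$$

so $\mathbb E|Y^N_t|^3\le CI^N$.

Choose $g\in C_b^\infty(\mathbb R)$ with $0\le g(y)\le y^2$, and $g(y)=y^2$ for $|y|\le M$. For a large $M$, independent of $\kappa$ and $N$,

$$\mathbb Eg(Y^N_t)\ge\mathbb E(Y^N_t)^2-M^{-1}\mathbb E|Y^N_t|^3\ge cI^N.$$

On the other hand, $\mathbb Eg(\bar Y_t)\le\sigma^2\bar I$. The difference is at least $(c\kappa^{2/3}-C\kappa)r_N$, and it remains to fix $\kappa$ small enough. ∎

*Proof of Corollary 1.4.* Only the last sentence needs proof. Fix $N$, and replace the rate $f_1$ of Theorem 1.3 by $f_1^\eta\in\mathcal F_\gamma(12)$. This rate is positive and its square root is in $C_b^\infty$.

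The two networks can be coupled to agree up to time $t$, except on an event of probability at most $Nt\|f_1-f_1^\eta\|_\infty$. By (11) and (12), which also apply to the limit generator with rates $(f_1^\eta,f_2)$, both limit semigroups are within $o(1)$ of $u_t$ as $\eta\to0$. So the error changes by $o(1)$. ∎

### 3.4 End of the proof of Theorem 1.5

Now $x_0=0$. Put $\eta=N^{-1/\gamma}$. Then $\eta\le\varepsilon$, and

$$\tilde r_N=\eta^{\gamma-1}=\varepsilon^2/\eta,\qquad\tilde r_N\le r_N,\qquad\varepsilon\log N=o(\tilde r_N).$$

*Step 1: the lower bound.* Take $T=t/8$ and $M=e^{\alpha_1t}$. Start from $x\in[-\delta_0,0)$, with $N$ so large that $|x|>M\varepsilon$. Whenever $|X_s|\le\varepsilon$ and $s\le T$, a jump has already occurred, and the latest one landed in $[-M\varepsilon,M\varepsilon]$.

By (13) and the decay of the density of $\nu$, a jump from $\xi$ has landing density at most $C\varepsilon^{-1}(1+|\xi|/\varepsilon)^{-3}$ on this interval. The mean number of landings in $dv$ is thus at most $C\mathcal N_3\,dv/\varepsilon\le CN\mathcal L\,dv$.

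After a landing at $v$, the jump rate stays above $cN|v|^\gamma$ until the next jump or the horizon. Hence

$$\tau\le CN\mathcal L\int_{\mathbb R}\min\Big(1,\frac1{N|v|^\gamma}\Big)dv\le CN\mathcal L\,\eta=C\frac{\mathcal L}{\tilde r_N}.$$

Lemma 3.1 gives $\mathcal L\ge c\,\tilde r_N$, and Proposition 3.2 gives $\mathbb P(X_t>\theta)\ge c\,\tilde r_N$. Step 2 of Section 3.3 shows that $\bar X_t\le0$.

*Step 2: extinction bounds the local time.* Take any horizon $T$ and any initial state. After a landing in $[-\eta,\eta]$, the jump rate integrated along the whole deterministic flow is at most $N\eta^\gamma/(\alpha_1\gamma)\le1/\alpha_1$. With probability at least $e^{-1/\alpha_1}$, the first layer then never fires again.

The density of $\nu$ is bounded below on compact sets. So, for any $M\ge1$, a jump from $[-M\varepsilon,M\varepsilon]$ is the last jump with conditional probability at least $c_M\eta/\varepsilon$. There is at most one last jump, so the mean number of jumps from this interval is at most $C_M\varepsilon/\eta$. With Lemma 3.1, this gives

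$$\varepsilon\mathcal N_2\le C_M\tilde r_N+C\mathcal L/M+C\varepsilon\log N.$$

Conversely, a jump from $\xi$ overshoots zero by at most $(\varepsilon|U|-|\xi|/2)_+$. The mean of this quantity is at most $C\varepsilon(1+|\xi|/\varepsilon)^{-2}$, so $\mathcal L\le C\varepsilon\mathcal N_2+\varepsilon$. Taking $M$ large, we obtain $\varepsilon\mathcal N_2\le C\tilde r_N$, uniformly in the initial state.

Set $H(x)=\varepsilon f_1(x)(\varepsilon+|x|)^{-2}$, so that $\varepsilon\mathcal N_2=\mathbb E\int_0^TH(X_s)\,ds$. Expanding the square and using the Markov property,

$$\mathbb E\Big(\int_0^TH(X_s)\,ds\Big)^2\le C\,\tilde r_N^2.\tag{21}$$

*Step 3: the upper bound.* Let $u$ be the solution of Section 2.2 with this value of $\eta$. We claim that

$$|(A^N-\bar A)u_s|\le C\Lambda^3\tilde r_N+C\Lambda H.\tag{22}$$

For $|x|\ge\varepsilon$, this follows from (5), because $\ell(x)\ge c\min(|x|,1)$.

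For $|x|<\varepsilon$, we bound the two generators separately. As $u_s$ is Lipschitz, $f_1|\mathcal D^Nu_s|\le Cf_1/\varepsilon\le CH$. Next, $f_1|\mathcal Du_s|\le C|m|+C\varepsilon$.

On the line $x=0$ we have $\ell\le C\eta$, so Proposition 2.2 gives $|m|\le C\Lambda\eta^{\gamma-1}$ there. For $|x|\le1$ we have $|b|\le C\ell$, so (4) and (7) give $|Dm|\le C\Lambda$. Integrating along the diagonal, $|m|\le C\Lambda(\eta^{\gamma-1}+\varepsilon)$ for $|x|<\varepsilon$. This proves (22).

Insert (22) and (12) into (11). The term $\Lambda H$ contributes at most $C\Lambda(x,y)\,\tilde r_N$, by the Cauchy–Schwarz inequality, (21) and Lemma 4.2. The other terms are bounded by Lemma 4.2 directly. The finitely many small values of $N$ are absorbed in the constant. ∎

## 4 Technical lemmas

The first lemma is the gradient estimate used in Section 2.2, whose notation we keep. It involves $a'$ but not $(\sqrt a)'$, which is why it is uniform in $\eta$. For $j\in\{0,1\}$, write

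$$[\phi]_j=\sup_{\mathbb R^2}\ \Lambda^{-j}\big(|\phi|+|D\phi|+|\partial_y\phi|\big).$$

**Lemma 4.1.** *Let $w$ be a smooth solution on $[0,T]\times\mathbb R^2$, with derivatives of polynomial growth, of*

$$\partial_tw=A_0w+k_1(y)\,w+k_2(y)\,Rw+h,$$

*where $\|k_1\|_{1,\infty}+\|k_2\|_{1,\infty}\le C$. If $\sup_{t\le T}[w_t]_j<\infty$, then*

$$\sup_{t\le T}[w_t]_j\le C\Big([w_0]_j+\sup_{t\le T}[h_t]_j\Big).$$

*Proof.* We have $\partial_yR=0$ and $DR=R(D-\partial_y)$, as well as

$$\partial_yA_0=(A_0-\alpha_2)\partial_y,\qquad DA_0=(A_0+a'D)D+b'(D-\partial_y)-\alpha_2\partial_y.$$

Also $\Lambda(x,0)\le\Lambda(x,y)$. Therefore each of the functions $\phi=w,\ \partial_yw,\ Dw$ solves an equation $\partial_t\phi=\mathcal A\phi+F$, where $\mathcal A$ is $A_0$ or $A_0+a'D$, and

$$|F_t|\le C\big([w_t]_j+[h_t]_j\big)\Lambda^j.$$

Uniformly in $\eta$, the diffusion $\Xi$ generated by $\mathcal A$ has a bounded noise coefficient and a drift bounded by $C\Lambda$. So $\mathbb E\Lambda(\Xi_s)\le C\Lambda(\Xi_0)$ for $s\le T$. Itô's formula gives

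$$\phi_t(\Xi_0)=\mathbb E\,\phi_0(\Xi_t)+\mathbb E\int_0^tF_{t-s}(\Xi_s)\,ds.$$

Summing over the three choices of $\phi$, we obtain

$$[w_t]_j\le C[w_0]_j+C\int_0^t\big([w_s]_j+[h_s]_j\big)\,ds.$$

Grönwall's lemma concludes. ∎

The second lemma bounds the moments of both systems.

**Lemma 4.2.** *Under Assumptions 1.1, for either system started from $(x,y)$,*

$$\mathbb E\sup_{s\le T}\Lambda(X_s,Y_s)^3\le C\Lambda(x,y)^3.$$

*Proof.* Let $S$ be the input martingale, that is, $S^N$ or $\sigma\int\sqrt{f_1(\bar X)}\,dW$. The Burkholder–Davis–Gundy and Kunita inequalities [13, Section 4.4] give

$$\mathbb E\sup_{s\le T}|S_s|^3\le C\,\mathbb E\langle S\rangle_T^{3/2}+C\,\mathbb E\sum_{s\le T}|\Delta S_s|^3\le C.$$

Each potential $V$ can be written pathwise as

$$V_t=\Phi(0,t)V_0+\int_{(0,t]}\Phi(s,t)\,dS_s,$$

where $\Phi(s,t)\in[0,1]$ is the product of the leak and repolarization factors over $(s,t]$. This factor is non-decreasing in $s$. Integration by parts then gives $|V_t|\le|V_0|+2\sup_{s\le t}|S_s|$. ∎
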